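# Separating Certified Regression from Voting for General Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certified regressor guarantees that its prediction stays within a tolerance $\xi$ of a target when $R$ instances are inserted into or deleted from a training set of size $n$. Hammoudeh and Lowd certify arbitrary learners by turning an ensemble's predictions into votes for a certified classifier. We ask whether this reduction loses anything, and we prove that it loses a polynomial factor. On a simple ridge problem, their ensembles certify only $R=O(n\xi^{3/2})$, however the training sets overlap. On a lasso problem, the same barrier holds for every vote-based certifier with bounded overlap, and for every decision function on disjoint training sets. We then give a black-box regressor that certifies $R=n\xi^{1+o(1)}$ on such learners while using each instance at most twice. This exponent is optimal. The new certificate is valid for any learner and any data, and it is computed exactly in polynomial time.

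## 1 Introduction

A *poisoning attack* changes a model's predictions by tampering with its training set. A *certified regressor* guarantees that no attack of a given size can move a prediction out of a given interval.

Hammoudeh and Lowd [HL23] obtain such guarantees for any learner. They train an ensemble, predict its median, and record on which side of a threshold each submodel falls. These votes go to the robustness certifier of a certified classifier. Regression is thus no harder to certify than classification, and it inherits every improvement to voting-based classifiers.

This paper asks the converse question: *is regression strictly easier, so that turning predictions into votes discards robustness?*

As an intuition, consider a smooth learner, poisoning rate $\varepsilon=R/n$, and submodels trained on $s$ instances each. The attacker controls a fraction $\varepsilon s$ of the submodels. Their predictions fluctuate by $s^{-1/2}$, so the median moves by about $\varepsilon\sqrt s$. Each submodel also has a bias of order $1/s$. The best choice of $s$ gives tolerance $\varepsilon^{2/3}$.

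Our *key insight* is that real predictions, unlike labels, can be subtracted. Compare a model trained on $D$ with the average of two models trained on the halves of $D$. The difference measures the change in bias, and it fluctuates by only $1/s$ because the leading noise cancels. Corrupting a fraction $\varepsilon s$ of these differences costs about $\varepsilon$ at every scale. Summing over scales removes the bias.

We make four contributions.

1. We propose *telescoping certified regression* (TCR), an overlapping ensemble with an assumption-free certificate that needs no integer program.
2. For learners that are linear up to a remainder $s^{-\gamma}$, we show that TCR certifies tolerance $O(n^{-1/2}+\varepsilon^{\min\{\gamma,1-1/p\}})$ given $p$ moments.
3. We prove that vote-based certificates with bounded overlap cannot beat tolerance $\varepsilon^{2\gamma/(2\gamma+1)}$. Neither can any ensemble without overlap.
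4. We show that the exponents in both results are tight.

Full proofs appear in the supplement.

## 2 Preliminaries

**Notation.** Fix a test point $x_{\rm te}$ and a deterministic learner. Let $f(D)\in\mathbb R$ be the prediction at $x_{\rm te}$ after training on the multiset $D$, which may be empty. We write $\|\cdot\|_p$ for the $L^p$ norm.

A hash function splits the training set into $m$ *blocks*. An *ensemble* consists of nonempty sets of blocks $B_1,\dots,B_T$ and a *decision function* $F:\mathbb R^T\to\mathbb R$, all fixed before the data is seen. Submodel $t$ is trained on the union $D_t$ of the blocks in $B_t$. Put
$$s_t=|D_t|,\qquad \nu_t=f(D_t),\qquad \mathcal V=(\nu_1,\dots,\nu_T).$$
The ensemble predicts $F(\mathcal V)$. Its *spread degree* $d$ is the largest number of submodels that share a block, so $\sum_t s_t\le dn$.

The regressors PCR and OCR of [HL23] take $F$ to be the median, with $T$ odd. PCR has $d=1$, while OCR allows $d>1$.

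**Threat Model.** The attacker knows everything and makes $R$ arbitrary insertions or deletions. A set of blocks $\Omega$ *touches* submodel $t$ if $\Omega\cap B_t\neq\emptyset$. Call $\mathcal V'$ *$R$-reachable* from $\mathcal V$ if some set of at most $R$ blocks touches every $t$ with $\nu'_t\ne\nu_t$. Every attack produces an $R$-reachable vector. Treating all such vectors as possible is the *unit-cost assumption* of [HL23].

Their weighted variants, W-PCR and W-OCR, require $r_t\le r_{\max}$ modifications to perturb submodel $t$. Their experiments use $r_{\max}=2$. Spending $r_{\max}$ on a block perturbs all its submodels, so weighted robustness $R$ implies unit-cost robustness $\lfloor R/r_{\max}\rfloor$. Each limit $R\le X$ in Section 6 therefore becomes $R\le r_{\max}(X+1)$ under weights.

**Our Objective.** Given a target $\theta$, an ensemble *certifies $(\xi,R)$* if $|F(\mathcal V')-\theta|\le\xi$ for every $R$-reachable $\mathcal V'$. We take $\theta$ to be the learner's large-sample prediction. Certifying $\theta\pm\xi$ also certifies the test label with tolerance $\xi+|y_{\rm te}-\theta|$.

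Certificates must be valid on every training set. To compare their strength, we draw $n$ instances i.i.d. from a distribution $P$ and assign them to blocks independently and uniformly.

### 2.1 Vote-Based vs. Real-Valued Certificates

**Def. 1.** Fix $J$ thresholds, which may depend on the interval being certified but not on the data. A prediction's *vote* is the interval between thresholds that contains it. A *vote-based* certificate of $(\xi,R)$ asserts that $|F(\mathcal V')-\theta|\le\xi$ whenever some set of at most $R$ blocks touches every submodel whose vote differs between $\mathcal V$ and $\mathcal V'$.

A sound certifier that sees only the votes must make this assertion. The reduction of [HL23] is the case $J=2$, with one threshold per endpoint. Larger $J$ covers reductions to multiclass classification. The decision function is unrestricted.

### 2.2 Regular Learners

Our rates use a standard Bahadur-type expansion [Bah66]. Write $\bar\psi(D)$ for the average of $\psi$ over $D$, with $\bar\psi(\emptyset)=0$.

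**Def. 2.** Let $\gamma\in(\frac12,1]$ and $p\ge2$. The pair $(f,P)$ is *$(\gamma,p,K)$-regular* if there are a number $\theta$ and a centered function $\psi$ with $\|\psi\|_p\le K$ such that, for all $s\ge0$ and $D\sim P^s$,
$$f(D)=\theta+\bar\psi(D)+\rho(D),\qquad \|\rho(D)\|_p\le K(s+1)^{-\gamma}.$$
It is *$\gamma$-regular* if this holds for every $p$, with the same $\theta,\psi$ and some constants $K_p$.

The exponent $\gamma=1$ is typical of smooth estimators, and $\gamma=3/4$ of quantiles. The definition covers one of the two submodel architectures in [HL23].

**Lemma 3.** *Ridge regression with a fixed penalty $\lambda>0$ is $1$-regular if the features are bounded, $\mathbb E[xx^\top]$ is invertible, and the labels have all moments. The linear model need not be correct.*

## 3 Related Work

**Certified Ensembles.** Levine and Feizi [LF21] certify majority votes over disjoint subsets, and Wang et al. [WLF22] allow overlap. Hammoudeh and Lowd [HL23] extend both methods to regression and add weights. Later work changes the voting rule [RBCF23] or computes white-box weights for label poisoning [MGS+26].

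**Median of Estimators.** The closest earlier results concern medians over disjoint subsets. Minsker and Strawn [MS17] analyze them by normal approximation, an argument we reuse in Proposition 10. Yin et al. [YCRB18] treat Byzantine machines. De Juan and Mazuelas [dJM25] prove that median-of-means has worst-case error of order $\varepsilon^{2/3}$ on sub-exponential data, even with the best number of blocks.

When estimating a mean, one escapes that barrier by trimming [LM21, OOR25]. We show that for general learners, no decision function on disjoint subsets escapes it.

**Black-Box Privacy.** Smith [Smi11] aggregates black-box estimates with a winsorized mean. Linder et al. [LRSS25] and Steinke and Steinke [SS26] use overlapping subsets and hitting sets. Theorem 9(c) adapts the hitting-set idea behind their lower bounds.

**Multilevel Estimation.** Half-sample differences go back to Quenouille [Que49]. Summing differences across scales is multilevel Monte Carlo [Gil08], and the cancellation we use appears in Blanchet and Glynn [BG15]. Related corrections have been used for distributed averaging [ZDW13] and Byzantine stochastic gradients [DYL24]. To our knowledge, their use for poisoning certificates, the resulting optimal rates, and the separation from voting are new.

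## 4 Warmup: Perturbing a Set's Trimmed Mean

Let $W$ be a multiset with elements $w_{(1)}\le\dots\le w_{(q)}$ and mean $\bar w$. For $k\ge1$, $q\ge 2k+1$ and $-k\le i\le k$, define
$$U_W(i)=\frac1{q-2k}\sum_{j=k+1}^{q-k}w_{(j+i)}.$$
Then $U_W(0)$ is the *$k$-trimmed mean*, which is the median when $q=2k+1$. The next lemma collects standard facts about it.

**Lemma 4.** *(a) After at most $i\le k$ elements of $W$ are replaced, the trimmed mean lies in $[U_W(-i),U_W(i)]$. Both endpoints are attainable.*

*(b) If $q\ge4k$, then for all $|i|\le k$, $c\in\mathbb R$ and $p\ge1$,*
$$|U_W(i)-\bar w|\le 8\Big(\frac kq\Big)^{1-1/p}\Big(\frac1q\sum_{w\in W}|w-c|^p\Big)^{1/p}.$$

The attacker's influence is thus proportional to the spread of $W$. We next construct multisets whose spread is much smaller than that of the submodel predictions.

## 5 Telescoping Certified Regression

Choose a depth $L\ge0$, a trimming level $k$, and counts $q_0,\dots,q_L\ge 2k+1$. Group $m=\sum_\ell q_\ell2^\ell$ blocks into disjoint *cells*, so that *level* $\ell$ has $q_\ell$ cells of $2^\ell$ blocks each. Each cell yields one number $w$.

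- A level-0 cell with data $D$ yields $w=f(D)$.
- At level $\ell\ge1$, a cell's blocks are split into two fixed halves with data $D'$ and $D''$. The cell trains three submodels and yields
$$w=f(D'\cup D'')-\tfrac12\big(f(D')+f(D'')\big).$$

Let $W_\ell$ be the multiset of values at level $\ell$. TCR predicts
$$F=\sum_{\ell=0}^L U_{W_\ell}(0).$$
Its spread degree is at most 2. With $L=0$ and $q_0=2k+1$, it is exactly PCR.

### 5.1 Certifying Any Model

**Theorem 5.** *For any learner, any training set and any $R\le k$, the largest and smallest values of $F$ over $R$-reachable vectors are*
$$\max\sum_{\ell=0}^LU_{W_\ell}(i_\ell)\qquad\text{and}\qquad\min\sum_{\ell=0}^LU_{W_\ell}(-i_\ell).$$
*Both optima range over nonnegative integers with $\sum_\ell i_\ell\le R$.*

The certificate is therefore exact under the unit-cost assumption. Its width is governed by the spread at each level. Let $\mu_\ell$ be the expectation of $f$ on a union of $2^\ell$ blocks. Let $\sigma_\ell=\|w-\mathbb Ew\|_p$ for a level-$\ell$ cell.

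**Theorem 6.** *Let $p\ge2$, $k=R\ge1$, and $q_\ell\ge4R$ for all $\ell$. For any learner and distribution with finite $\sigma_0,\dots,\sigma_L$,*
$$\mathbb E\sup_{\mathcal V'}|F(\mathcal V')-\mu_L|\le\sum_{\ell=0}^L\sigma_\ell\Big[\sqrt{2/q_\ell}+8(R/q_\ell)^{1-1/p}\Big],$$
*where $\mathcal V'$ ranges over $R$-reachable vectors.*

TCR has the bias of its *largest* submodels. Above level 0, it pays only for the spread of the differences.

### 5.2 Certified Tolerance for Regular Learners

Given the nominal sample size $n$ and a budget $1\le R\le n/22$, let $L$ be the largest integer with $22R\,2^L\le n$. Set
$$k=R,\qquad a_\ell=\min\{\ell+1,\;L+1-\ell\},\qquad q_\ell=4R\big\lceil 2^{L-\ell}/a_\ell^2\big\rceil.\tag{1}$$
These parameters do not depend on $\gamma$, $p$, $K$ or the learner.

**Theorem 7.** *Let $(f,P)$ be $(\gamma,p,K)$-regular with $\gamma\ne1-1/p$, and put $\varepsilon=R/n$. With parameters (1),*
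$$\mathbb E\sup_{\mathcal V'}|F(\mathcal V')-\theta|\le C_{\gamma,p}\,K\Big(n^{-1/2}+\varepsilon^{\min\{\gamma,\,1-1/p\}}\Big).$$
*If $\gamma=1-1/p$, the second term gains a factor $\log^3(1/\varepsilon)$.*

*Proof sketch.* The linear terms cancel within each cell, which gives $\sigma_\ell=O(K2^{-\gamma\ell})$. The sum in Theorem 6 is then dominated by its first or last terms. The factors $a_\ell$ give most of the data to those levels. ∎

By Markov's inequality, TCR certifies four times this tolerance with probability at least $3/4$. For a $\gamma$-regular pair and $n$ large relative to $\xi^{-2}$, it certifies $R=\Omega(n\xi^{1/\gamma})$ if $\gamma<1$. If $\gamma=1$, it certifies $R=\Omega(n\xi^{1+\zeta})$ for every fixed $\zeta>0$.

### 5.3 Computational Complexity

With parameters (1), TCR trains $T\le3n$ submodels on at most $2n$ instances in total. Sorting and prefix sums give all values $U_{W_\ell}(i)$ in $O(T\log T)$ time. A dynamic program over levels then evaluates Theorem 5 in $O((L+1)R^2)$ time. The looser endpoints $\sum_\ell U_{W_\ell}(\pm R)$ need no dynamic program and also satisfy Theorems 6 and 7.

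## 6 The Limits of Voting

### 6.1 Median Ensembles

We begin with the four ensembles of [HL23] on one fixed problem. Let the only feature be the constant 1, and let $y\sim N(1,1)$. Ridge regression with unit penalty predicts
$$f(D)=\frac1{|D|+1}\sum_{y\in D}y.$$
By Lemma 3, this pair is $1$-regular with $\theta=1$.

**Theorem 8.** *Let $0<\xi\le\frac12$. If a median ensemble with $T$ odd certifies $(\xi,R)$ on this problem with probability at least $3/4$, then $R\le4n\xi^{3/2}$. This holds for every choice of block sets and every spread degree.*

### 6.2 Arbitrary Certifiers and Decision Functions

Could a better certified classifier close the gap? To rule this out, we use a pair of lasso problems. Fix $\gamma\in(\frac12,1]$ and $0<\xi\le\frac12$, and put $\delta=2\xi$.

Under $P_\pm$, the feature vector is $e_1$ or $e_2$ with equal probability. The label is $N(0,1)$ when $x=e_1$, and it equals $\pm\delta$ when $x=e_2$. On $s$ instances, the learner minimizes
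$$\tfrac12\sum(y-\beta^\top x)^2+s^{1-\gamma}|\beta_2|,$$
with coefficient zero for an absent feature. It predicts at $x_{\rm te}=e_1+e_2$, so $\theta=\pm\delta$. For $\gamma=1$, the penalty is constant.

**Theorem 9.** *Both pairs $(f,P_\pm)$ are $\gamma$-regular, with constants independent of $\xi$. Suppose an ensemble of spread degree $d$ certifies $(\xi,R)$ with probability at least $3/4$ under each of them.*

*(a) If the certificate is vote-based with $J$ thresholds, then $R\le4Jd\,n\,(2\xi)^{1+1/(2\gamma)}$.*

*(b) If $d=1$, then $R\le4n\,(2\xi)^{1+1/(2\gamma)}$, for any decision function.*

*(c) In all cases, $R\le(1+\ln d)\,n\,(2\xi)^{1/\gamma}+1$.*

*Proof sketch.* Submodels with at most $\delta^{-1/\gamma}$ instances shrink $\beta_2$ to zero, so they behave identically under $P_+$ and $P_-$. A larger submodel of size $s$ changes its vote with probability only $O(J\delta\sqrt s)$. The attacker can afford to touch all the submodels that change. ∎

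### 6.3 Tightness

The simplest voting method already attains the exponent in Theorem 9(a,b).

**Proposition 10.** *Let $(f,P)$ be $\gamma$-regular with $\mathbb E\psi^2>0$, and let $\zeta>0$. For all sufficiently small $\xi$, PCR with suitable $T$ certifies $R\ge n\xi^{1+1/(2\gamma)+\zeta}$ with probability tending to 1 as $n\to\infty$. How small $\xi$ must be depends only on $\gamma$, $\zeta$, the $K_p$, and a lower bound on $\mathbb E\psi^2$.*

Theorem 9(c) shows that the term $\varepsilon^\gamma$ in Theorem 7 is optimal up to a power of $1+\ln d$.

The term $\varepsilon^{1-1/p}$ is unavoidable for any method, by a standard example. Let $f$ average the labels and put $\alpha=\varepsilon/10$. Compare labels that are always 0 with labels that equal $\alpha^{-1/p}$ with probability $\alpha$ and are 0 otherwise. Both problems are $(\gamma,p,2)$-regular, and their targets differ by $\alpha^{1-1/p}$. With probability at least $4/5$, $R$ modifications turn the second sample into the first.

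## 7 Comparing the Certified Robustness

The table gives the best certifiable fraction $R/n$, as $n\to\infty$ and then $\xi\to0$. The worst case is over $\gamma$-regular pairs with common constants $K_p$ and a common positive lower bound on $\mathbb E\psi^2$, chosen to include the problems of Section 6.2.

| Ensemble | $\gamma=1$ | $\frac12<\gamma<1$ |
|---|---|---|
| Vote-based, bounded $d$, $J$, $r_{\max}$ | $\xi^{3/2+o(1)}$ | $\xi^{1+1/(2\gamma)+o(1)}$ |
| Real-valued, $d=1$ | $\xi^{3/2+o(1)}$ | $\xi^{1+1/(2\gamma)+o(1)}$ |
| Real-valued, $d=2$ (TCR) | $\xi^{1+o(1)}$ | $\Theta(\xi^{1/\gamma})$ |
| Upper limit for any $d$ | $O(\xi\log 2d)$ | $O(\xi^{1/\gamma}\log 2d)$ |

**Takeaway #1:** *The reduction loses a polynomial factor.* Take $\gamma=1$ and the uncertified learner's own error rate, $\xi=O(n^{-1/2})$. On the problems above, voting with bounded overlap and weights certifies $O(n^{1/4})$ modifications. TCR certifies $n^{1/2-\zeta}$ for any fixed $\zeta>0$.

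**Takeaway #2:** *Real values and overlap are both needed.* Neither real values on disjoint data nor votes with bounded overlap improve on PCR's exponent. Together they reach the optimal one.

**Takeaway #3:** *Spread degree two is enough.* Further overlap improves the worst case by at most a logarithmic factor when $\gamma<1$, and by $\xi^{-o(1)}\log d$ when $\gamma=1$. A vote-based method with bounded $J$ needs $d\ge\xi^{-1/2+o(1)}$ to match TCR at $\gamma=1$.

## 8 Conclusions

For black-box ensembles, certified regression is strictly easier than its reduction to classification suggests. Subtracting submodel predictions before aggregating them yields the optimal robustness exponent at the cost of using each instance twice.

Our results have limits. They are theoretical, and we have neither optimized constants nor run experiments. The constant $K$ may grow with the feature dimension. We do not claim that boosted trees are regular, although Theorem 5 certifies them. The lower bounds concern black-box ensemble certificates, so they do not cover instance-based learners or weights that grow with the submodel size. Whether the linear dependence on $d$ in Theorem 9(a) is tight remains open.

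## References

[Bah66] R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 1966.

[BG15] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[dJM25] X. de Juan and S. Mazuelas. On the optimality of the median-of-means estimator under adversarial contamination. *NeurIPS*, 2025.

[DYL24] R. Dorfman, N. Yehya, and K. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. *ICML*, 2024.

[Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[HL23] Z. Hammoudeh and D. Lowd. Reducing certified regression to certified classification for general poisoning attacks. *SaTML*, 2023. arXiv:2208.13904.

[LF21] A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.

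[LM21] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.*, 2021.

[LRSS25] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

[MGS+26] A. Mohgaonkar, L. Gosch, M. Sabanayagam, D. Ghoshdastidar, and S. Günnemann. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416.

[MS17] S. Minsker and N. Strawn. Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658.

[OOR25] R. Oliveira, P. Orenstein, and Z. Rico. Finite-sample properties of the trimmed mean. arXiv:2501.03694.

[Que49] M. Quenouille. Approximate tests of correlation in time-series. *J. Roy. Statist. Soc. B*, 1949.

[RBCF23] K. Rezaei, K. Banihashem, A. Chegini, and S. Feizi. Run-off election: Improved provable defense against data poisoning attacks. *ICML*, 2023.

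[Smi11] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. *STOC*, 2011.

[SS26] G. Steinke and T. Steinke. Privately estimating black-box statistics. *COLT*, 2026. arXiv:2510.00322.

[Wit75] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

[WLF22] W. Wang, A. Levine, and S. Feizi. Improved certified defenses against data poisoning with (deterministic) finite aggregation. *ICML*, 2022.

[YCRB18] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

[ZDW13] Y. Zhang, J. Duchi, and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

---

# Supplemental Materials

## A Auxiliary Facts

Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and $\gamma$.

**(F1)** For $p\ge2$, the average of $s$ i.i.d. centered variables $X_i$ has $L^p$ norm at most $C\|X_1\|_p(s+1)^{-1/2}$. This follows from the Marcinkiewicz–Zygmund inequality.

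**(F2)** If $N$ is binomial with mean $\mu>0$ and $a>0$, then $\mathbb E(N+1)^{-a}\le C_a\mu^{-a}$. To see this, split on the event $N\le\mu/2$, whose probability is at most $e^{-\mu/8}$.

Since $n$ is fixed, disjoint cells are not independent. The next lemma controls their dependence.

**Lemma 11.** *Take $q\ge2$ disjoint cells with equally many blocks. Apply the same function to each cell's contents, obtaining values $w_1,\dots,w_q$ of variance $v$. Then $\operatorname{Var}(\bar w)\le2v/q$.*

*Proof.* Let $\alpha\le1/q$ be the probability that an instance lands in a given cell. Fix two cells and one instance. Let $X$ record the instance and its block if it lands in the first cell, and let $X=\bot$ otherwise. Define $Y$ likewise for the second cell.

For centered $g(X)$ and $h(Y)$, we have $\mathbb E[g(X);X\ne\bot]=-(1-\alpha)g(\bot)$, and similarly for $h$. Hence
$$\mathbb E[g(X)h(Y)]=\big(-2(1-\alpha)+(1-2\alpha)\big)g(\bot)h(\bot)=-g(\bot)h(\bot).$$
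By Cauchy–Schwarz,
$$\mathbb Eg^2\ge(1-\alpha)g(\bot)^2+\frac{(1-\alpha)^2}{\alpha}g(\bot)^2=\frac{1-\alpha}\alpha g(\bot)^2,$$
and the same holds for $h$. So the maximal correlation of $X$ and $Y$ is at most $\alpha/(1-\alpha)$.

For i.i.d. pairs $(X_i,Y_i)$, the maximal correlation of $(X_i)_{i\le n}$ and $(Y_i)_{i\le n}$ equals that of one pair [Wit75]. Therefore
$$\operatorname{Var}(\bar w)\le\frac vq\Big(1+\frac{(q-1)\alpha}{1-\alpha}\Big)\le\frac{2v}q.\qquad∎$$

## B Proofs for the Main Paper

### Proof of Lemma 3

Constants here may depend on $P$, $\lambda$ and $x_{\rm te}$. Put $H=\mathbb E[xx^\top]$ and $\beta^*=H^{-1}\mathbb E[xy]$. For $s\ge1$, define
$$g=\frac1s\sum_Dx(y-x^\top\beta^*),\qquad M=\frac1s\sum_Dxx^\top+\frac\lambda sI.$$
The ridge solution satisfies $\hat\beta-\beta^*=M^{-1}(g-\lambda\beta^*/s)$. Take $\theta=x_{\rm te}^\top\beta^*$ and $\psi=x_{\rm te}^\top H^{-1}x(y-x^\top\beta^*)$. Then
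$$\rho=x_{\rm te}^\top M^{-1}\big((H-M)H^{-1}g-\lambda\beta^*/s\big).$$

By (F1), every $L^p$ norm of $g$ and of $H-M$ is $O(s^{-1/2})$. We always have $\|M^{-1}\|\le s/\lambda$. By Hoeffding's inequality, $\|M^{-1}\|\le2\|H^{-1}\|$ outside an event of probability $O(e^{-cs})$. Thus every moment of $\|M^{-1}\|$ is bounded in $s$, and Hölder's inequality gives $\|\rho\|_p=O(1/s)$. For $s=0$, $\rho$ is a constant. ∎

### Proof of Lemma 4

(a) Let $j\le q-k$. At least $j$ of the $j+i$ smallest elements survive, so the new $j$-th smallest element is at most $w_{(j+i)}$. Replacing the $i$ smallest elements by $w_{(q)}$ gives equality for all such $j$. The lower endpoint is symmetric.

(b) Translate so that $c=0$. Put $A=(q^{-1}\sum|w|^p)^{1/p}$ and $\alpha=2k/q\le\frac12$. The average $U_W(i)$ omits a set $I$ of $2k$ elements, so
$$U_W(i)-\bar w=\frac{\alpha\bar w-q^{-1}\sum_{w\in I}w}{1-\alpha}.$$
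Hölder's inequality gives $|\bar w|\le A$ and $|q^{-1}\sum_Iw|\le\alpha^{1-1/p}A$. The absolute difference is therefore at most $4\alpha^{1-1/p}A\le8(k/q)^{1-1/p}A$. ∎

### Proof of Theorem 5

Each block lies in exactly one cell, and a cell's value depends only on submodels trained inside that cell. So $R$ blocks change $i_\ell$ elements of $W_\ell$, for some $i_\ell$ with $\sum_\ell i_\ell\le R$. Lemma 4(a) gives both bounds.

Conversely, any block of a cell touches the submodel trained on the whole cell. That submodel has coefficient 1 in $w$, so one block can set $w$ to any value. The replacements attaining the endpoints in Lemma 4(a) are therefore reachable. ∎

### Proof of Theorem 6

Let $\bar w_\ell$ be the mean of $W_\ell$. Since blocks are assigned uniformly, $\mathbb E\bar w_0=\mu_0$ and $\mathbb E\bar w_\ell=\mu_\ell-\mu_{\ell-1}$ for $\ell\ge1$. These expectations sum to $\mu_L$. By Theorem 5,
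$$\sup_{\mathcal V'}|F(\mathcal V')-\mu_L|\le\sum_\ell\Big(|\bar w_\ell-\mathbb E\bar w_\ell|+\max_{|i|\le R}|U_{W_\ell}(i)-\bar w_\ell|\Big).$$
Lemma 11 bounds the expectation of the first term by $\sigma_\ell\sqrt{2/q_\ell}$. For the second, apply Lemma 4(b) with $c=\mathbb E\bar w_\ell$ and then Jensen's inequality. This gives $8(R/q_\ell)^{1-1/p}\sigma_\ell$. ∎

### Proof of Theorem 7

*Sizes.* Since $\sum_\ell a_\ell^{-2}\le\pi^2/3$,
$$m\le4R\,2^L(\pi^2/3+2)\le22R\,2^L\le n.$$
So a union of $2^\ell$ blocks has binomial size with mean at least $2^\ell$. Maximality of $L$ gives $1/(44\varepsilon)<2^L\le1/\varepsilon$. Therefore
$$q_\ell\ge\frac{n}{11\cdot2^\ell a_\ell^2}.\tag{2}$$

*Bias.* Let $D$ be a union of $2^\ell$ blocks. Conditional on its size, $D$ is an i.i.d. sample. Def. 2 and (F2) give
$$\|\rho(D)\|_p\le CK2^{-\gamma\ell}.\tag{3}$$
As $\mathbb E\bar\psi(D)=0$, it follows that $|\mu_L-\theta|\le CK\varepsilon^\gamma$.

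*Spread.* By (F1) and (3), $\sigma_0\le CK$. Now take a cell at level $\ell\ge1$. Let its halves $D',D''$ have sizes $N',N''$, and put $D=D'\cup D''$ and $N=N'+N''$. Substituting Def. 2 into $w$ gives
$$w=\rho(D)-\tfrac12\big(\rho(D')+\rho(D'')\big)+Q,\qquad Q=\frac{N'-N''}{2N}\big(\bar\psi(D')-\bar\psi(D'')\big),$$
where $Q$ and the fraction are read as 0 if $N=0$.

Condition on $(N',N'')$ and apply (F1). Then apply Cauchy–Schwarz and the symmetry of the halves to get
$$\|Q\|_p\le CK\,\Big\|\frac{N'-N''}N\Big\|_{2p}\,\big\|(N'+1)^{-1/2}\big\|_{2p}.$$
Given $N$, the difference $N'-N''$ is a sum of $N$ independent signs. By (F1) and (F2), each of the last two factors is at most $C2^{-\ell/2}$. Together with (3), this yields
$$\sigma_\ell\le CK2^{-\gamma\ell}.\tag{4}$$

*Summation.* Put $\kappa=1-1/p$. By (2) and (4), the bound in Theorem 6 is at most
$$CK\Big(n^{-1/2}\sum_{\ell=0}^La_\ell\,2^{(1/2-\gamma)\ell}+\varepsilon^\kappa\sum_{\ell=0}^La_\ell^2\,2^{(\kappa-\gamma)\ell}\Big).$$
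The first sum is $O(1)$ because $a_\ell\le\ell+1$ and $\gamma>\frac12$. The second sum has three cases.

- If $\kappa<\gamma$, use $a_\ell\le\ell+1$. The sum is $O(1)$.
- If $\kappa>\gamma$, use $a_\ell\le L+1-\ell$. The sum is $O(2^{(\kappa-\gamma)L})=O(\varepsilon^{\gamma-\kappa})$.
- If $\kappa=\gamma$, the sum is at most $(L+1)^3$.

Adding the bias completes the proof. ∎

### Proof of Theorem 8

Assume $R\ge1$. Write $y_i=1+g_i$, and consider a second run with labels $1-g_i$ and the same block assignment. The two runs have the same law, so both are certified with probability at least $\frac12$.

Call a submodel *good* in a run if it predicts at least $1-\xi$. Let $\mathcal C$ be the set of submodels that are good in both runs. Then $t\in\mathcal C$ exactly when
$$\Big|\sum_{i\in D_t}g_i\Big|\le\xi(s_t+1)-1.$$
This requires $s_t\ge1/\xi-1\ge1/(2\xi)$, and the right side is at most $\xi s_t$. Bounding the Gaussian density gives, conditional on the block assignment,
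$$\Pr(t\in\mathcal C)\le\xi\sqrt{s_t}\;\mathbb 1[s_t\ge1/(2\xi)]\le2\xi^{3/2}s_t.\tag{5}$$

Suppose both runs are certified, and let $\Omega$ be any set of at most $R$ blocks. In each run, at least $(T+1)/2$ submodels are good and untouched by $\Omega$. Otherwise the attacker could push the median below $1-\xi$. Adding the two counts gives
$$\#\{t\in\mathcal C\text{ untouched}\}\ge1+\#\{t\text{ touched}\}.$$

Now let $\Omega$ consist of the blocks of $R$ independent uniformly chosen training instances. Submodel $t$ is untouched with probability $u_t=(1-s_t/n)^R$. Averaging over $\Omega$,
$$\sum_{t\in\mathcal C}u_t\ge1+\sum_t(1-u_t).\tag{6}$$

Bernoulli's inequality gives $u_t(1+Rs_t/n)\le(1-s_t^2/n^2)^R\le1$, so $s_tu_t\le(n/R)(1-u_t)$. By (5), the left side of (6) has conditional expectation at most
$$\frac{2n\xi^{3/2}}R\sum_t(1-u_t).$$
By Markov's inequality, (6) holds with probability at most $2n\xi^{3/2}/R$. This probability is at least $\frac12$, so $R\le4n\xi^{3/2}$. ∎

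### Proof of Theorem 9

Suppose a sample of size $s$ has $n_1$ instances with feature $e_1$ and $n_2$ with feature $e_2$. The objective separates, so under $P_\pm$ the prediction is
$$G\pm b,\qquad b=\max\{0,\;\delta-s^{1-\gamma}/n_2\}.$$
Here $G$ is the mean of the $n_1$ Gaussian labels. We set $G=0$ if $n_1=0$, and $b=0$ if $n_2=0$.

*Regularity.* Take $\psi=2y\,\mathbb 1[x=e_1]$. For $s\ge1$,
$$\rho=G\,(1-2n_1/s)\mp(\delta-b).$$
Conditioning on $n_1$ and using Cauchy–Schwarz, (F1) and (F2), the first term has $L^p$ norm at most
$$C\,\|(n_1+1)^{-1/2}\|_{2p}\,\|1-2n_1/s\|_{2p}\le C/s.$$
Also $0\le\delta-b\le2s^{1-\gamma}/(n_2+1)$, which has $L^p$ norm at most $Cs^{-\gamma}$ by (F2). For $s=0$, we have $|\rho|=\delta\le1$.

*Small submodels.* Put $s_*=\delta^{-1/\gamma}\ge1/\delta$ and $\eta=2\delta^{1+1/(2\gamma)}$. Since $n_2\le s$, the event $b>0$ requires $s>s_*$. We claim that for every fixed $\tau$ and $s$,
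$$\Pr\big(b>0,\ |G-\tau|\le b\big)\le\eta s.\tag{7}$$
We may assume $s>s_*$. Given features with $n_1\ge1$, the density of $G$ is at most $\sqrt{s/2\pi}$. Since $b\le\delta$, the event then has probability at most $\delta\sqrt s$. The case $n_1=0$ has probability $2^{-s}\le1/s\le\delta$. The total is at most $2\delta\sqrt s\le2\delta s/\sqrt{s_*}=\eta s$, which proves (7).

*Coupling.* Let $\mathcal V^\pm$ be the prediction vectors under $P_\pm$. The intervals being certified, $[\xi,3\xi]$ and $[-3\xi,-\xi]$, are disjoint. Under any coupling, both certificates hold with probability at least $\frac12$. On that event $F(\mathcal V^-)\le-\xi$, so $\mathcal V^-$ cannot be among the vectors covered by the certificate at $\mathcal V^+$.

For (a) and (c), use the same block assignment, features and Gaussian labels in both problems. Then $\nu_t^\pm=G_t\pm b_t$.

*(a)* Consider the $J$ thresholds used under $P_+$. Let $\mathcal C$ be the set of submodels for which $\nu_t^+$ and $\nu_t^-$ receive different votes. For $t\in\mathcal C$, we have $b_t>0$ and some threshold is within $b_t$ of $G_t$. By (7),
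$$\mathbb E|\mathcal C|\le J\eta\,\mathbb E\sum_ts_t\le J\eta dn.$$
If $|\mathcal C|\le R$, one block per member of $\mathcal C$ shows that the certificate at $\mathcal V^+$ covers $\mathcal V^-$. Hence $\Pr(|\mathcal C|>R)\ge\frac12$. Markov's inequality gives $R\le2J\eta dn$, which is (a).

*(b)* Condition on the block assignment and the features. Since $d=1$, the coordinates of each $\mathcal V^\pm$ are independent. The total variation distance between the laws of $G_t+b_t$ and $G_t-b_t$ is the conditional probability that $b_t>0$ and $|G_t|\le b_t$. This also holds when $n_1=0$.

Couple each coordinate maximally and independently. By (7), the expected number of differing coordinates is at most $\eta n$. If at most $R$ coordinates differ, $\mathcal V^-$ is $R$-reachable from $\mathcal V^+$. As in (a), we obtain $R\le2\eta n$.

*(c)* Call a submodel *large* if $s_t>s_*$. The vectors $\mathcal V^\pm$ differ only on large submodels, of which there are at most $dn/s_*$.

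Draw $\lceil(n/s_*)\ln d\rceil$ training instances independently and uniformly. A large submodel contains none of them with probability at most $1/d$. So some draw misses at most $n/s_*$ large submodels. Take the blocks of that draw, and add one block for each submodel missed. This set touches every large submodel and has at most $(n/s_*)(1+\ln d)+1$ blocks.

If $R$ were at least this number, $\mathcal V^-$ would always be $R$-reachable from $\mathcal V^+$. That contradicts both certificates holding with positive probability. ∎

### Proof of Proposition 10

Constants here may depend on the quantities listed in the statement. Decrease $\zeta$ if necessary so that $1/\gamma+\zeta<2$, and put $s=\xi^{-1/\gamma-\zeta}$. As $\xi\to0$, we have $\xi\sqrt s\to0$ and $\xi s\to\infty$. Choose odd $T$ with $n/T\to s$ as $n\to\infty$, and fix $p>\max\{3,1/(\gamma\zeta)\}$.

Consider a block of size $N\in[s/2,2s]$. By the Berry–Esseen theorem and Markov's inequality,
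$$\Pr(f\le\theta+\xi\mid N)\ge\Pr(\bar\psi\le\xi/2\mid N)-\Pr(|\rho|>\xi/2\mid N)\ge\tfrac12+c\,\xi\sqrt s-\frac C{\sqrt s}-C\xi^{\gamma\zeta p}.$$
Both subtracted terms are $o(\xi\sqrt s)$. So is $\Pr(N\notin[s/2,2s])=O(e^{-cs})$.

For small $\xi$, each submodel therefore predicts at most $\theta+\xi$ with probability at least $\frac12+c'\xi\sqrt s$. The same bound holds for predicting at least $\theta-\xi$. By Lemma 11, both vote fractions concentrate around their means as $n\to\infty$.

Theorem 5 with $L=0$ then gives, with probability tending to 1,
$$R\ge c''\xi\sqrt s\cdot\frac ns=c''n\,\xi^{1+1/(2\gamma)+\zeta/2}.$$
For small $\xi$, this exceeds $n\xi^{1+1/(2\gamma)+\zeta}$. ∎
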